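# LANGUAGE IDENTIFICATION FROM SUMMARIZED TRACES: A FRACTIONAL-EXPONENTIAL HIERARCHY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Peng, Saberi and Velegkas showed that all recursively enumerable languages can be identified in the limit when each example comes with the computation that accepts it. We determine how far these traces can be compressed, and at what cost. In our model, a *summarizer* reads one example and its noise-free trace, without seeing the rest of the machine, and passes one of $k$ colors to the learner. Machines are deterministic with numbered states, and learners need not be computable.

One bit per trace suffices for identification, but it forces exponentially many mind changes in the size of the machine. Our main result is that for every $k\ge3$, the optimal number of mind changes is the $\frac1{k-2}$-th iterate of the exponential function, up to $o(1)$ in the iteration index. In particular, two bits give a half-exponential. Polynomially many mind changes require $\log\log|x|-O(1)$ bits on some examples $x$ of each large length, and $\log\log|x|+O(1)$ bits suffice. These results hold for finite automata, pushdown automata and Turing machines. For the first two models, the optimal summarizers can be computable. For Turing machines, every computable summarizer with finitely many colors has iteration index at least $1$.

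## 1 INTRODUCTION

Chain-of-thought (CoT) traces are valuable training data, but they can be much longer than the examples they explain. A learner may therefore receive only a digest of each trace. We ask how much of the value of a trace can survive in a very short digest.

We work in the model of Gold (1967), where a learner reads an enumeration of an unknown language and must converge to a description of it. Even the regular languages cannot be learned in this way. Peng et al. (2026) proved that the obstacle disappears for all Turing machines (TMs) once each example is accompanied by its computational trace. Their learner is also economical: it revises its guess at most once per rule of the target machine. Their algorithms for corrupted traces suggest that much of a trace is dispensable, since they record only which states occur.

To find the limit of such savings, we place a *summarizer* between the machine and the learner. It sees a single example with its trace and outputs a color. It has no access to other traces or to the parts of the machine that this computation did not use. Throughout, machines are deterministic, traces are noise-free, and learners need not be computable. A machine has size at most $n$ if its states and work symbols are numbered within $\{1,\dots,n\}$.

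**Informal Theorem 1** (Informal statement of Theorem 3.1). *One computable bit of each trace suffices to identify all recursively enumerable languages.*

The cost of compression appears in the number of *mind changes*, that is, revisions of the learner's guess. Let $\exp_\theta$ be the $\theta$-th iterate of $t\mapsto2^t$. For instance, $\exp_{1/2}$ is half-exponential: applying it twice gives $2^t$. Roughly, a function has *order* $\theta$ if it grows like $\exp_{\theta+o(1)}$.

**Informal Theorem 2** (Informal statement of Theorem 4.1). *For deterministic finite automata (DFAs), deterministic pushdown automata (DPDAs) and TMs:*

- *With two colors, the optimal mind change bound has order $1$. With $k\ge3$ colors, it has order exactly $1/(k-2)$.*
- *If the summarizer must be computable, these orders are unchanged for DFAs and DPDAs. For TMs, the optimal order becomes $1$ for every $k\ge2$.*
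- *For a polynomial bound, $\Theta(\log\ell)$ colors on strings of length $\ell$ are necessary and sufficient.*

Thus the third color does not improve the order, while each later color does. No constant number of colors recovers the polynomial bound of full traces. Yet $\log\log|x|+O(1)$ bits recover it, however long the computation on $x$ is.

### 1.1 RELATED WORK

**Identification with Annotations.** Charikar et al. (2026a) replace machine traces by colorings of all prefixes of an example, using $|\Sigma|+1$ colors. The closest work to ours is Charikar et al. (2026b). They show that one bit per example suffices for every countable collection of infinite languages, and that three colors suffice when finite languages are allowed. Their colorings are defined from the entire target language. They also show that no Borel scheme with finitely many colors works for all such collections at once.

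The idea that one bit per example can suffice is therefore theirs. Theorem 3.1 adds that the bit can be computed from a single trace, with finite languages included. It avoids the Borel obstruction because it concerns only languages given by machines. Our main contribution is the tradeoff between colors and mind changes. Mehrotra et al. (2026) study a different cost of annotations, the number of distinct examples, and show that finitely many colors per example cannot bound it in general. Papazov & Flammarion (2025) use observations such as running time to learn functions from labeled inputs.

**Inductive Inference.** Mind change bounds are a classical measure (Barzdin & Freivalds, 1972; Case & Smith, 1983). Fact 2.2 below is the finite form of Gold's argument. Our one-bit summarizer communicates a bound on program size, a kind of advice studied by Jain & Sharma (1993). The learner of Section 4.2 uses tell-tale sets and conservative updates (Angluin, 1980).

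**Fractional Iterates.** Fractional iterates of the exponential were studied by Kneser (1950) and Szekeres (1962). They appear in circuit complexity in Miltersen et al. (1999). Here they arise as matching upper and lower bounds.

## 2 MODEL

Inputs are binary strings, logarithms have base 2, and $f^{(j)}$ denotes $j$-fold composition. We consider DFAs, DPDAs and deterministic single-tape TMs. As in the normal form of Peng et al. (2026), a DPDA pushes or pops at most one symbol per move, detects the end of its input, and accepts by empty stack. Accepting states of a TM have no outgoing moves.

**Definition 1** (Machines and Traces). *States and work symbols are positive integers, and the start state is $1$. A machine $M$ is a finite set of **rules**, namely its transitions and its declarations of accepting states. A missing transition causes rejection. The **size** $\|M\|$ is the least $n\ge2$ bounding all its states and work symbols. For $x\in L(M)$, the **trace** $c_M(x)$ is the sequence of configurations of the accepting run, and $R_M(x)$ is the set of rules it uses.*

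Each model has the following properties.

- **(P1)** For an integer constant $a\ge2$, there are at most $n^a$ rules of size at most $n$. Hence there are at most $2^{n^a}$ machines of size at most $n$.
- **(P2)** Every subset of a machine is a machine, and $R_M(x)$ can be computed from $(x,c_M(x))$.
- **(P3)** Every machine containing $R_M(x)$ accepts $x$ with trace $c_M(x)$.

**Definition 2** (Identification with Summaries). *A **summarizer** is a function $\Phi$ assigning a color to each pair $(x,c)$ of an input and a trace. Write*

$$\Phi_M(x)=\Phi(x,c_M(x)),\qquad \widehat L(M)=\{(x,\Phi_M(x)):x\in L(M)\}.$$

*A learner maps finite sequences of colored strings to machines, and initially guesses the empty language. It **identifies** the model if, for every $M$ with $L(M)\neq\emptyset$ and every enumeration of $\widehat L(M)$, it converges to a machine for $L(M)$. Repetitions in the enumeration are allowed.*

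*For nondecreasing $g:\mathbb N\to\mathbb N$, we say that $\Phi$ **admits** $g$ if some identifying learner changes its guessed language at most $g(\|M\|)$ times on every such enumeration.*

A *$k$-color* summarizer has at most $k$ values. More generally, its *palette size at length $\ell$* is the largest number of values of $\Phi(x,\cdot)$ over $|x|=\ell$.

**Example 1.** *Color a DFA trace $1$ if no state repeats, and $0$ otherwise. A DFA for $\{0^j:j\le i\}$ colors every example $1$. A DFA for $0^*$ colors all long examples $0$. This bit already resolves Gold's standard hard family.*

**Definition 3** (Order of Growth). *Define the increasing bijection $\operatorname{slog}:[1,\infty)\to[0,\infty)$ by $\operatorname{slog}t=t-1$ on $[1,2]$ and $\operatorname{slog}2^t=1+\operatorname{slog}t$. For $\theta\geq 0$, let $\exp_\theta(t)=\operatorname{slog}^{-1}(\theta+\operatorname{slog}t)$. The **order** of $g$ is*

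$$\operatorname{ord}(g)=\inf\{\theta\ge0:\ g(n)\le\exp_\theta(n)\text{ for all large }n\}.$$

Note that $\exp_1(t)=2^t$ and $\exp_\theta\circ\exp_\eta=\exp_{\theta+\eta}$.

### 2.1 USEFUL FACTS

The following facts are proved in Appendix A.

**Fact 2.1.** *For nondecreasing functions, $\operatorname{ord}(f\circ g)\le\operatorname{ord}(f)+\operatorname{ord}(g)$. Polynomials have order $0$. If $\operatorname{ord}(g)<1$, then $g(n)\le2^{\sqrt n}$ for all large $n$.*

**Fact 2.2.** *If $\Phi$ admits $g$ and $\emptyset\ne\widehat L(M_1)\subsetneq\dots\subsetneq\widehat L(M_t)\subseteq\widehat L(M)$, then $t\le g(\|M\|)$.*

A machine $A$ is **free** on a finite set $X\subseteq L(A)$ if, for every $S\subseteq X$, the submachine $\bigcup_{x\in S}R_A(x)$ accepts exactly $S$. For example, a tree-shaped DFA is free on its language.

**Fact 2.3.** *Suppose $\Phi$ admits $g$, the machine $A$ is free on $X$, and $X\subseteq L(M)$. Then $\Phi_A(x)=\Phi_M(x)$ for at most $g(\|M\|)$ strings $x\in X$.*

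## 3 IDENTIFICATION WITH ONE BIT PER TRACE

**Theorem 3.1.** *In each of the three models, some computable two-color summarizer admits $g(n)=2^{n^{O(1)}}$.*

**Notation.** For a machine $P$, let $X_P=\{x\in L(P):R_P(x)=P\}$. Order $X_P$ by input length plus running time, breaking ties lexicographically. Let $I_P$ consist of its first $2^{\|P\|}$ strings, or all of them if there are fewer. By (P2) and (P3), every $x\in L(M)$ belongs to $X_P$ for $P=R_M(x)$.

**Summarizer.** Given $(x,c)$, extract the set $P$ of rules used. Output $1$ if $x\in I_P$, and $0$ otherwise. This requires only finitely many time-bounded simulations of $P$.

**Learner.** Let $Y_t$ be the set of strings seen with color $1$ by time $t$, and let

$$\mathcal H_t=\{Y_t\}\cup\{Y_t\cup L(A):2^{\|A\|}\le|Y_t|\}.$$

Whenever $Y_t$ grows or the current guess misses an example, guess an inclusion-minimal member of $\mathcal H_t$ among those containing all examples, if there is one.

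*Proof of Theorem 3.1.* Let the target $M^*$ have size $n$ and language $K$. Its strings of color $1$ form a set $Y$ with $|Y|\le2^{n^a+n}$, so eventually $Y_t=Y$.

Suppose $x\in K$ has color $0$, and put $P=R_{M^*}(x)$. Then $|I_P|=2^{\|P\|}$, and $I_P\subseteq Y$ by (P3). Hence the union $A\subseteq M^*$ of all such $P$ satisfies $2^{\|A\|}\le|Y|$ and $K=Y\cup L(A)$. If there is no such $x$, then $K=Y$. In both cases, $K$ belongs to the final family $\mathcal H_t$.

A refuted guess never returns, so the learner settles on a member of this finite family containing $K$. By minimality, that member is $K$. There are at most $|Y|+1$ values of $Y_t$, and at most $1+2^{(n^a+n)^a}$ guesses for each. $\square$

## 4 THE COST OF SHORT SUMMARIES

**Theorem 4.1.** *Fix one of the three models. Let $k\ge2$ and $r=\max\{1,k-2\}$.*

1. *The least order of a bound admitted by a $k$-color summarizer is $1/r$.*
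2. *Among computable $k$-color summarizers, the least order is $1/r$ for DFAs and DPDAs, and $1$ for TMs.*
3. *Some summarizer with palette size $O(\log\ell)$ admits a polynomial bound, and it is computable for DFAs and DPDAs. Every summarizer admitting a polynomial bound has palette size $\Omega(\log\ell)$ at all large lengths $\ell$.*

**Overview of technique.** Consider strings of length $m$. A large machine can memorize many of them, so by Fact 2.3 it must usually color them differently from a small machine. Each increase of size from $n$ to about $g(n)$ therefore consumes a color, until the size reaches about $2^m$. Two further colors are lost. One goes to the one-state automaton, and one is needed to break long chains among automata of size $O(m)$. This explains the number $k-2$.

The upper bound spends its colors in the same way. One marks traces whose rules can be certified by simpler examples, $k-2$ report the scale of the numbers in the trace, and the last carries a checksum.

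### 4.1 THE LOWER BOUND

**Theorem 4.2.** *Suppose $\Phi$ admits $g$ in one of the three models. There are constants $b,C$ with the following property. If $2\le k\le m$ and the palette size at length $m+b$ is at most $k$, then*

$$F^{(r)}(2m+1)\ge2^{m/k},\qquad\text{where }F(n)=4n^2g(Cn),\quad r=\max\{1,k-2\}.$$

It suffices to treat DFAs. A DFA translates into a DPDA or TM whose size is larger by $O(1)$ and whose trace is determined by the input and the DFA trace. Our argument uses the learner only through Fact 2.2, which transfers along this translation.

**Notation.** Choose $b\ge1$ with $2^b>g(2)$. Put $C=2^{b+1}$ and $G(n)=g(Cn)$. Call a DFA *layered* if it is acyclic and accepts only strings of length $m$. The next three lemmas are proved in Appendix B.1.

**Lemma 4.3.** *There is a summarizer $\Psi$ for layered DFAs that takes at most $k-1$ values on each string, and for which Facts 2.2 and 2.3 hold with the bound $G$.*

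We say that layered DFAs *clash* on $X$ if they all accept every $x\in X$ and give it pairwise different $\Psi$-colors.

**Lemma 4.4.** *If $2^m>G(2m+1)$, then two layered DFAs of size at most $2m+1$ clash on a set of at least $2^m/(2mG(2m+1))$ strings.*

**Lemma 4.5.** *Let layered DFAs $A_1,\dots,A_j$ of size at most $n$ clash on $X$, and suppose $t:=jG(n)+1\le|X|$. Then some layered $A_{j+1}$ of size at most $mt+1$ clashes with them on at least $|X|/(2mt)$ strings of $X$.*

*Proof of Theorem 4.2.* Set $n_2=2m+1$ and $n_{j+1}=F(n_j)$. This sequence is increasing, and $k\le m\le n_j$ gives

$$n_{j+1}\ge2m\,(kG(n_j)+1).\tag{1}$$

Let $N=n_{r+2}=F^{(r)}(2m+1)$, and suppose $2^m>N^k$. For $j=2,\dots,k$, we find $j$ layered DFAs of size at most $n_j$ that clash on at least $2^m/N^{j-1}$ strings.

For $j=2$, use Lemma 4.4, (1) and $n_3\le N$. For the step from $j<k$, let $t=jG(n_j)+1$. By (1), $2mt\le n_{j+1}\le N$. The current set has more than $N\ge t$ strings, so Lemma 4.5 gives the claim for $j+1$.

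At $j=k$, some string receives $k$ different $\Psi$-colors. This contradicts Lemma 4.3. $\square$

### 4.2 A MATCHING UPPER BOUND

**Theorem 4.6.** *Fix one of the three models. Let $h:\mathbb N\to\mathbb N$ be nondecreasing, with $n^2\le h(n)$ and $h(n)=2^{o(n)}$. For $d\ge2$, put*

$$w(d)=2^{d^a+d},\qquad \rho(d)=\min\{j\ge1:h^{(j)}(d)\ge w(d)\}.$$

*There are a function $d$ with $2\le d(x)\le|x|+O(1)$ and a summarizer with colors in $\{0,1,\dots,\rho(d(x)),*\}$ on $x$ that admits $g(n)=O(n^ah(n)^{a+1})$. For DFAs and DPDAs, the summarizer is computable if $h$ is.*

**Notation.** Since $h^{(j)}(d)\ge2^{2^j}$, we have $\rho(d)=O(\log d)$. Put

$$B(n)=h(n)+6h(n)^{a+1}.$$

Choose $n_0\ge2$ such that $B(n)\le2^n$ and $\rho(n)\le n$ for all $n\ge n_0$. In this subsection and Appendix B.2, sizes below $n_0$ are rounded up to $n_0$, including in the definition of $I_P$. This affects only constants.

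The *depth* of a string is a variant of its Kolmogorov complexity:

$$d(x)=\min\{\|P\|:x\in I_P\}.$$

A machine accepting only $x$ shows that $d(x)\le|x|+O(1)$. By (P1),

$$|\{x:d(x)\le d\}|\le w(d).\tag{2}$$

Consider a trace on $x$ whose rule set has size $\nu$, and write $d=d(x)$. Its *level* is $0$ if $\nu<d$. Otherwise, its level is the largest $j\in\{1,\dots,\rho(d)\}$ with $h^{(j-1)}(d)\le\nu$.

**Summarizer.** We will fix a number $J(x)\in\{1,\dots,\rho(d(x))\}$ for each string and a bit $\beta(x,c)$ for each pair. The color of $(x,c)$ is $*$ if its level is $J(x)$ and $\beta(x,c)=1$. Otherwise, the color is the level. Given $x$, the color always determines the level.

Let $\Delta(A,M)$ be the set of $x\in L(A)\cap L(M)$ whose two traces differ but have the same positive level. This set is finite by (2), and it does not depend on $J$ or $\beta$.

**Lemma 4.7.** *One can choose $J$ and $\beta$ so that the following holds for all $N\ge n_0$. If $\|A\|,\|M\|\le N$ and $\Phi_A=\Phi_M$ on $\Delta(A,M)$, then $|\Delta(A,M)|<6N^{a+1}$. For DFAs and DPDAs with computable $h$, the resulting summarizer can be made computable.*

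Fix this choice. Let $T(A)\subseteq\widehat L(A)$ consist of the colored strings whose trace in $A$ has positive level. It is finite by (2). The key step shows that this finite set determines all but a few traces, even against an arbitrarily large competitor.

**Lemma 4.8.** *If $T(A)\subseteq\widehat L(M)$, then $\widehat L(A)\subseteq\widehat L(M)$. Moreover, $c_A(x)\ne c_M(x)$ for fewer than $B(\|M\|)$ strings $x\in L(A)$.*

Both lemmas are proved in Appendix B.2.

**Algorithm.** Start with the empty machine. Let $D_t$ be the colored examples seen so far, and let $A$ be the current guess. If $D_t\not\subseteq\widehat L(A)$ and some $A'$ satisfies $T(A')\subseteq D_t\subseteq\widehat L(A')$, switch to such an $A'$. Otherwise, keep $A$.

*Proof of Theorem 4.6.* Let the target $M^*$ have size $n$, and let $A_0,A_1,\dots$ be the successive guesses. At the switch to $A_{i+1}$, we have $T(A_i)\subseteq D_t\subseteq\widehat L(A_{i+1})$ and $D_t\not\subseteq\widehat L(A_i)$. Also, $T(A_i)\subseteq \widehat L(M^*)$ for every $i$. Lemma 4.8 therefore gives

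$$L(A_0)\subsetneq L(A_1)\subsetneq\dots\subseteq L(M^*).$$

For a rule $\tau\in M^*$, let $u_i(\tau)$ count the strings $x\in L(A_i)$ with $\tau\in R_{M^*}(x)$. If $u_i(\tau)\ge B(n)$, then by Lemma 4.8 one of them has the same trace in $A_i$ and $M^*$. In that case, $\tau\in A_i$.

Take $x\in L(A_{i+1})\setminus L(A_i)$. By (P3), some $\tau\in R_{M^*}(x)$ is missing from $A_i$. For this rule, $u_i(\tau)<B(n)$ and $u_{i+1}(\tau)>u_i(\tau)$. Thus every switch increases

$$\sum_{\tau\in M^*}\min\{u_i(\tau),B(n)\},$$

and there are at most $n^aB(n)$ switches.

Eventually $T(M^*)\subseteq D_t$, after which $M^*$ is always an eligible guess. Any example missed by the last guess would then cause another switch. Hence the last guess is correct. $\square$

Like the full-trace learner of Peng et al. (2026), this learner only guesses subsets of the target.

### 4.3 COMPUTABLE SUMMARIZERS FOR TURING MACHINES

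Our computation of $d(x)$ needs a decision procedure for membership, which TMs lack. No other construction avoids this difficulty, because a TM can simulate a computable summarizer and select its examples accordingly.

**Theorem 4.9.** *If a computable $k$-color summarizer for TMs admits $g$, then for some constant $C$ and infinitely many $n$,*

$$g(Cn^2)\ge\frac{2^n}{kn}.$$

The proof is in Appendix B.3. We can now assemble the main theorem.

*Proof of Theorem 4.1.* *Part 1.* If $g\le\exp_\theta$ eventually, then the function in Theorem 4.2 satisfies $F(n)\le\exp_\theta(Cn)^3$ eventually. By Fact 2.1, $m\mapsto F^{(r)}(2m+1)$ has order at most $r\cdot\operatorname{ord}(g)$. It is at least $2^{m/k}$, so its order is at least $1$. Hence $\operatorname{ord}(g)\ge1/r$.

For $k\le3$, Theorem 3.1 attains this order. For $k\ge4$, choose a computable nondecreasing integer function $h$ with

$$\exp_{1/r}(n^a+n)\le h(n)\le\exp_{1/r}(n^a+n)+2.$$

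Then $\operatorname{ord}(h)\le1/r<1$ and $h^{(r)}(d)\ge w(d)$. Theorem 4.6 gives a summarizer with $r+2=k$ colors that admits a bound of order at most $1/r$.

*Part 2.* For DFAs and DPDAs, the summarizers just used are computable. For TMs, combine Theorems 3.1 and 4.9 with Fact 2.1.

*Part 3.* For the upper bound, take $h(n)=n^2$ in Theorem 4.6. Conversely, if $g$ is polynomial, then $F(n)\le n^\gamma$ for some constant $\gamma\ge2$ and all $n\ge2$. Let $k$ be the larger of $2$ and the palette size at length $m+b$. Either $k>m$, or Theorem 4.2 gives $m\le k\gamma^k\log(2m+1)$. In both cases, $k=\Omega(\log m)$. $\square$

## 5 CONCLUSION AND FUTURE WORK

Identification from perfect traces survives compression to one bit per example. Its polynomial mind change bound survives compression to $\log\log|x|+O(1)$ bits, and no further. Constant palettes give a strict hierarchy of functional roots of the exponential.

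Several questions remain. Our constructions make no claim about running time, and it would be useful to attain the same tradeoff with efficient summarizers and learners for DFAs. Our lower bounds also apply when traces may be corrupted before they are summarized, but our checksum need not survive even one edit. The tradeoff in the three error regimes of Peng et al. (2026) is therefore open.

## REFERENCES

- D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 1980.
- J. Barzdin and R. Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 1972.
- J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 1983.
- M. Charikar, J. Kleinberg and C. Pabbaraju. Language identification with succinct machine-independent traces. arXiv:2607.12443, 2026a.
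- M. Charikar, J. Kleinberg and C. Pabbaraju. Globally consistent coloring schemes for language identification. arXiv:2607.11606, 2026b.
- P. Erdős and J. Selfridge. On a combinatorial game. *Journal of Combinatorial Theory A*, 1973.
- E. M. Gold. Language identification in the limit. *Information and Control*, 1967.
- S. Jain and A. Sharma. Learning with the knowledge of an upper bound on program size. *Information and Computation*, 1993.
- H. Kneser. Reelle analytische Lösungen der Gleichung $\varphi(\varphi(x))=e^x$ und verwandter Funktionalgleichungen. *Journal für die reine und angewandte Mathematik*, 1950.
- A. Mehrotra, A. Saberi, G. Velegkas and C. Yi. Non-uniform language identification in the limit. arXiv:2612.23785, 2026.
- P. B. Miltersen, N. V. Vinodchandran and O. Watanabe. Super-polynomial versus half-exponential circuit size in the exponential hierarchy. *COCOON*, 1999.
- H. Papazov and N. Flammarion. Learning algorithms in the limit. arXiv:2506.15543, 2025.
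- B. Peng, A. Saberi and G. Velegkas. Language identification in the limit with computational trace. 2026.
- G. Szekeres. Fractional iteration of exponentially growing functions. *Journal of the Australian Mathematical Society*, 1962.

## A OMITTED PROOFS FROM SECTION 2

*Proof of Fact 2.1.* The first claim follows from $\exp_\theta\circ\exp_\eta=\exp_{\theta+\eta}$.

The function $\operatorname{slog}$ is continuous and 1-Lipschitz, since it has slope $1$ on $[1,2]$ and $\log$ is 1-Lipschitz on $[2,\infty)$. For fixed $\gamma\ge1$ and large $t$, applying its recurrence three times gives

$$\operatorname{slog}(t^\gamma)-\operatorname{slog}t\le\log\log\log(t^\gamma)-\log\log\log t\longrightarrow0.$$

Thus $t^\gamma\le\exp_\varepsilon(t)$ eventually, for every $\varepsilon>0$.

Finally, for $\theta<1$ and large $n$, this gives $n\le\exp_{1-\theta}(\sqrt n)$. Hence $\exp_\theta(n)\le2^{\sqrt n}$. $\square$

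*Proof of Fact 2.2.* Enumerate $\widehat L(M_1)$ until the learner guesses $L(M_1)$. Continue with $\widehat L(M_2)$ until it guesses $L(M_2)$, and so on. Each phase ends, because otherwise the learner would fail on an enumeration of some $\widehat L(M_i)$. Finish by enumerating $\widehat L(M)$. The result is an enumeration of $\widehat L(M)$ with at least $t$ mind changes. $\square$

*Proof of Fact 2.3.* Let $x_1,\dots,x_t\in X$ be the strings on which the colors agree. The machine $\bigcup_{j\le i}R_A(x_j)$ accepts exactly $x_1,\dots,x_i$, with the same traces as $A$. Apply Fact 2.2 to these machines. $\square$

## B OMITTED PROOFS FROM SECTION 4

### B.1 OMITTED PROOFS FROM SECTION 4.1

*Proof of Lemma 4.3.* Number the nodes of the complete binary tree of depth $b$ by giving node $v$ the number with binary expansion $1v$. For $u\in\{0,1\}^b$ and layered $A$, let $u\cdot A$ follow the tree path to $u$ and then run $A$. Each state $q$ of $A$ is renamed $2^bq+u$, with $u$ read as a number. This identifies the start state of $A$ with leaf $u$, and different $u$ use disjoint renamed states. Also, $\|u\cdot A\|\le C\|A\|$.

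Let $M_0$ be the one-state DFA accepting all strings. We claim that some $u$ satisfies

$$\Phi_{u\cdot A}(ux)\ne\Phi_{M_0}(ux)\quad\text{for all layered }A\text{ and all }x\in L(A).\tag{3}$$

Otherwise, choose a counterexample $(A_u,x_u)$ for each $u$. Replace $A_u$ by $R_{A_u}(x_u)$, which is a simple path with the same trace. The union of the machines $u\cdot A_u$ is a tree-shaped DFA. It is free on the $2^b>g(2)$ strings $ux_u$, and it agrees with $M_0$ on their colors. This contradicts Fact 2.3.

Fix $u$ satisfying (3), and set $\Psi_A(x)=\Phi_{u\cdot A}(ux)$. This depends only on $(x,c_A(x))$, and it omits one of the at most $k$ colors of $ux$. The map $A\mapsto u\cdot A$ turns a chain of $\Psi$-colored languages into a chain of $\Phi$-colored languages. Thus Fact 2.2 holds with the bound $G$. Fact 2.3 follows as before, since submachines of layered DFAs are layered. $\square$

*Proof of Lemma 4.4.* Use states $p_i=2i+1$ for $0\le i\le m$ and $q_i=2i$ for $1\le i\le m$. For $0\le j\le m$, let $W_j$ be the layered DFA that accepts every string of length $m$ along the state sequence

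$$p_0,\dots,p_j,q_{j+1},\dots,q_m.$$

Call $x$ *split* if $\Psi_{W_j}(x)\ne\Psi_{W_{j+1}}(x)$ for some $j<m$.

For $z\in\{0,1\}^m$ and a prefix $v$ of $z$, define $A_{v,z}$ with accepting states $p_m,q_m$ and these transitions:

- from $p_{i-1}$ to $p_i$ on the letter $z_i$;
- from $p_{i-1}$ to $q_i$ on $0$, if $i>|v|$ and $z_i=1$;
- from $q_{i-1}$ to $q_i$ on both letters.

It accepts the length-$m$ extensions $x$ of $v$ with $x\le z$ lexicographically. Its trace on $x$ is that of $W_j$, where $j$ is the length of the longest common prefix of $x$ and $z$.

Suppose no extension of $v$ is split. As $z$ increases, the machines $A_{v,z}$ then form a chain of $2^{m-|v|}$ colored languages. By Fact 2.2, $2^{m-|v|}\le G(2m+1)$.

Choose $\ell\le m$ with $G(2m+1)<2^\ell\le2G(2m+1)$. Every $v$ of length $m-\ell$ has a split extension, so at least $2^m/(2G(2m+1))$ strings are split. At least a $1/m$ fraction of them share a witness $j$, and $W_j,W_{j+1}$ clash on those. $\square$

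**Remark 1.** *The upper bound has to use the numbering of states. A summarizer invariant under renaming gives the same color to the traces of all $W_j$ on $x$. The chain above then forces $g(2m+1)\ge2^m$, whatever the palette.*

*Proof of Lemma 4.5.* Put $\mu=|X|/(2mt)$. We first find a prefix-free set $V$ of $t$ strings, each with at least $\mu$ extensions in $X$. If $\mu\le1$, take any $t$ members of $X$.

Otherwise, call a string *heavy* if it has at least $\mu$ extensions in $X$. The empty string is heavy, and all heavy strings have length less than $m$. Every member of $X$ extends a non-heavy child of a heavy string. Hence there are more than $|X|/(2\mu)=mt$ heavy strings. Each is a prefix of a maximal heavy string, which has at most $m$ prefixes. So there are more than $t$ maximal heavy strings, and we take $t$ of them.

Let $A_{j+1}$ be the prefix tree of $V$, with a separate chain of $m-|v|$ states attached to each $v\in V$. Chains advance on either letter, and the states at depth $m$ accept. Numbering the states consecutively gives size at most $mt+1$. This DFA is free on any set containing one length-$m$ extension of each $v$, because the rules used on such a set form a tree.

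Suppose every $v\in V$ has an extension in $X$ on which $A_{j+1}$ agrees in color with some $A_i$, $i\le j$. Since $t>jG(n)$, one $A_i$ accounts for more than $G(n)$ of these strings. This contradicts Fact 2.3. Hence all $j+1$ machines clash on the extensions in $X$ of some $v\in V$. $\square$

### B.2 OMITTED PROOFS FROM SECTION 4.2

*Proof of Lemma 4.7.* We use the method of conditional expectations (Erdős & Selfridge, 1973). Regard all $J(x)$ and $\beta(x,c)$ as independent and uniform. For $\|A\|,\|M\|\le N$ and $x\in\Delta(A,M)$, the two colors agree with probability

$$p_x=1-\frac1{2\rho(d(x))}\in\Big[\frac12,\ 1-\frac1{2N}\Big].$$

Here we used $\rho(d(x))\le d(x)\le N$. These events are independent for different $x$. Define

$$Z=\sum_{N\ge n_0}\ \sum_{\|A\|,\|M\|\le N}2^{-3N^a}\prod_{x\in\Delta(A,M)}\frac{\mathbf 1[\Phi_A(x)=\Phi_M(x)]}{p_x}.$$

Each product has mean $1$, so (P1) gives $\mathbb E Z\le\sum_{N\ge n_0}2^{-N^a}<1$. Enumerate the variables and fix them one at a time, keeping the conditional expectation of $Z$ below $1$.

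Each summand is nonnegative and depends on finitely many variables, so its final value is below $1$. If the colors agree throughout $\Delta(A,M)$, it follows that

$$2^{|\Delta(A,M)|/(2N)}\le\prod_{x\in\Delta(A,M)}p_x^{-1}<2^{3N^a}.$$

This is the required bound.

For DFAs and DPDAs, membership is decidable. So $d(x)$ is computable, and for computable $h$ so are levels and membership in $\Delta(A,M)$. After $t$ variables have been fixed, all but at most $t$ known strings contribute factors of conditional mean $1$. Each remaining factor has a computable conditional mean of at most $2$.

Thus the terms with a given $N$ contribute a computable amount of at most $2^{t-N^a}$. The conditional expectation of $Z$ can therefore be computed to any precision. We find a value keeping it below $1$ by approximating the finitely many options in parallel. $\square$

*Proof of Lemma 4.8.* *Step 1: positive levels.* We show, for all machines $A$ and $M$, that

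$$T(A)\subseteq\widehat L(M)\quad\Longrightarrow\quad|\Delta(A,M)|<B(\min\{\|A\|,\|M\|\}).\tag{4}$$

Under the hypothesis, the colors agree on $\Delta(A,M)$. Since colors determine levels, $\Delta(A,M)$ is exactly the set of strings of positive level in $A$ whose trace in $M$ is different.

Put $n=\min\{\|A\|,\|M\|\}$ and $N=h(n)$. Let $x\in\Delta(A,M)$ have level $j$ and depth $d$. One of its two traces uses a rule set of size at most $n$. Therefore $h^{(j-1)}(d)\le n$, and so $h^{(j)}(d)\le N$. There are two cases.

- If $j=\rho(d)$, then $w(d)\le N$. By (2), there are at most $N$ such strings.
- If $j<\rho(d)$, both traces use rule sets of size less than $h^{(j)}(d)\le N$. Let $A_N$ and $M_N$ be the submachines formed by the rules of size at most $N$. Then $x\in\Delta(A_N,M_N)\subseteq\Delta(A,M)$. By Lemma 4.7, there are fewer than $6N^{a+1}$ such strings.

Adding the two counts proves (4).

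*Step 2: level zero.* Let $x$ have level $0$ in $A$. Put $P=R_A(x)$ and $\nu=\|P\|$. Since $\nu<d(x)$, we have $x\in X_P\setminus I_P$. Hence $|I_P|=2^\nu\ge B(\nu)$.

Every $y\in I_P$ has $d(y)\le\nu$ and uses all of $P$, so it has positive level in $P$. Also, $T(P)\subseteq T(A)\subseteq\widehat L(M)$. Applying Step 1 to $P$ and $M$, we find $y\in I_P$ with $c_P(y)=c_M(y)$. Then $P=R_M(y)\subseteq M$, and (P3) gives $c_M(x)=c_A(x)$.

Thus the strings of level $0$ in $A$ have the same traces, and hence the same colors, in $M$. The remaining colored strings form $T(A)$. This proves $\widehat L(A)\subseteq\widehat L(M)$, and (4) bounds the number of differing traces. $\square$

### B.3 OMITTED PROOF FROM SECTION 4.3

*Proof of Theorem 4.9.* For a parameter $s\ge1$, put $m_{k+2}=s$ and $m_j=2^{m_{j+1}}$ for $j\le k+1$. We describe a procedure that tries to build sets $X_1\supseteq\dots\supseteq X_{k+2}$ with $|X_j|=2^{m_j}$, together with TMs $A_1,\dots,A_{k+1}$. It starts from $X_1=\{0,1\}^{m_1}$.

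Given $X_j$, the machine $A_j$ works in two phases with disjoint sets of states.

1. It writes down $s$ and computes $X_j$ by running the earlier stages of the procedure. It rejects inputs outside $X_j$. It replaces any other input by its lexicographic rank in $X_j$, counted from $0$ and written with $m_j$ bits.
2. It runs a DFA on the rank. This DFA is a complete binary tree on the first $m_{j+1}$ bits, followed by a separate chain at each leaf that accepts all completions.

Thus $L(A_j)=X_j$. The leaves divide $X_j$ into $2^{m_{j+1}}$ blocks of $2^{m_j}/m_j$ strings each. From every block, select the first $x$ with

$$\Phi_{A_j}(x)\ne\Phi_{A_i}(x)\quad\text{for all }i<j.$$

The selected strings form $X_{j+1}$. If some block has no such string, the procedure fails. Otherwise, $A_j$ is free on $X_{j+1}$, because the rank map is injective and the DFA rules used by the selected ranks form a tree.

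Since $\Phi$ is computable, induction on $j$ gives a fixed program that, on input $s$, computes $X_j$ and $A_1,\dots,A_{j-1}$ or reports failure. The first phase of $A_j$ therefore needs $O(s)$ states and $O(1)$ work symbols. The second needs $O(2^{m_{j+1}}m_j)=O(m_j^2)$ states. Hence $\|A_j\|\le Cm_j^2$ for all $j\le k+1$, with $C$ independent of $s$.

Suppose $g(Cn^2)<2^n/(kn)$ for all $n\ge s$. At stage $j$, every earlier $A_i$ is free on $X_j$. By Fact 2.3, the number of strings of $X_j$ on which $A_j$ agrees with an earlier machine is at most

$$k\,g(Cm_j^2)<2^{m_j}/m_j.$$

These strings cannot fill a block, so the procedure never fails. But then $A_1,\dots,A_{k+1}$ give $k+1$ different colors to each string of the nonempty set $X_{k+2}$, a contradiction. Hence for every $s$, some $n\ge s$ satisfies $g(Cn^2)\ge2^n/(kn)$. $\square$
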